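# The Arithmetic Cost of Exact Newton Steps in Robust Nonlinear Model Predictive Control with Ellipsoidal Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zero-order methods for robust optimal control with ellipsoidal tubes are motivated by the $O(Nn^6)$ cost of an exact Newton step, where $n$ is the state dimension and $N$ the horizon. We ask how much of this cost is necessary. Suppose that the derivative data are given, the reduced Hessian is positive definite, and each stage has at most $r\le n$ inputs and at most $r$ robustified constraints. We compute the exact step in $O(Nrn^4)$ operations with ordinary matrix multiplication. For horizons $N\ge 2n^2/r$, we show that the same algorithm with fast multiplication is optimal, up to a factor $n^{o(1)}$, among exact algorithms using rational operations and comparisons. The worst-case complexity is $N(n^{\omega_2}+rn^{2\omega-2})\,n^{o(1)}$, where $\omega$ and $\omega_2$ are the exponents of multiplying an $n\times n$ matrix by an $n\times n$ and by an $n\times n^2$ matrix. The lower bound holds on Newton systems of actual robustified control problems and uses no unproved hypothesis.

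*Keywords:* model predictive control, robust optimization, condensing, algebraic complexity

## 1. INTRODUCTION

A common way to account for uncertainty in nonlinear model predictive control (NMPC) is to propagate an ellipsoid along the nominal trajectory and tighten the constraints accordingly (Houska, 2011). The shape matrix adds about $n^2/2$ states. A Riccati recursion for the resulting Newton system (Rao et al., 1998) therefore costs $O(n^6)$ per stage, against $O(n^3)$ for the nominal problem.

The zero-order robust optimization (zoRO) algorithm of Zanelli et al. (2021) restores the cubic cost by discarding the derivatives of the ellipsoid dynamics with respect to the trajectory. It converges locally and linearly to a feasible point that is in general suboptimal. This raises a question about the step that zoRO avoids: what does that step cost when its structure is fully used?

### 1.1 Contribution and related work

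Let $r\le n$ bound the numbers of inputs and robustified constraints per stage. For given derivative data with a positive definite reduced Hessian, we prove two results.

- The exact step costs $O(Nrn^4)$ operations with ordinary matrix multiplication (Theorem 2). The uncertainty need not be small, and the dynamics need not be stable or invertible.
- In exact rational arithmetic and for $N\ge2n^2/r$, the worst-case cost per stage is $n^{\omega_2}+rn^{2\omega-2}$ up to a factor $n^{o(1)}$ (Theorem 5 and Corollary 9).

The $O(Nn^6)$ bound remains the reference for exact steps in (Lahr et al., 2023; Messerer et al., 2025). The adjoint correction of Feng et al. (2020) and the method of Messerer and Diehl (2021) recover optimal solutions at cubic cost per iteration, but their steps are inexact. Gillis and Diehl (2014) use dedicated Lyapunov solvers in periodic problems. Eliminating all states gives exact steps at a cost superlinear in $N$, which we discuss in Section 5. In belief-space planning, van den Berg et al. (2012) reach $O(n^4)$ with a value function restricted to be linear in the covariance. We know of no earlier exact method that is linear in $N$ and attains our bound, and of no earlier matching lower bound.

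Our algorithm is a form of partial condensing (Axehill, 2015), organized in a tree as in parallel Riccati methods (Nielsen and Axehill, 2014). What we add is a compact representation of the tube problem that is preserved by condensing.

The lower bound builds on Andrews and Forbes (2022) and Andrews (2022). The latter shows that a nonzero polynomial vanishing on singular matrices is as hard to evaluate as a matrix product. Lemma 7 is a symmetric, block-diagonal version of their argument. The further ingredients are Lemma 8, which shows that a solver cannot avoid the cost of assembling certain Hessians, and two constructions inside the robustified control problem.

### 1.2 Notation

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. A star denotes the adjoint of a linear map, and $\mathbb I$ is the identity. The product of an $i\times j$ and a $j\times k$ matrix has *format* $(i,j,k)$. The exponents of the formats $(m,m,m)$ and $(m,m,m^2)$ are $\omega$ and $\omega_2$. They are unchanged by permuting the format and are the same over $\mathbb R$ and $\mathbb C$. They satisfy $2\le\omega<2.38$ and $3\le\omega_2\le\omega+1$ (see Le Gall, 2012).

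## 2. NEWTON STEPS FOR ROBUST OPTIMAL CONTROL WITH ELLIPSOIDAL TUBES

For a smooth system $s_+=\psi(s,u,w)$ with $s\in\mathbb R^n$, we consider the optimal control problem (OCP) of (Zanelli et al., 2021):

$$
\begin{aligned}
\min_{s,\Sigma,u}\quad&\sum_{k=0}^{N-1}l(s_k,u_k)+l_N(s_N)\\
\text{s.t.}\quad&s_0=\bar s,\qquad \Sigma_0=\bar\Sigma,\\
&s_{k+1}=\psi(s_k,u_k,0),\\
&\Sigma_{k+1}=C_k\Sigma_kC_k^\top+B_kW_kB_k^\top,\\
&\pi_{k,j}:=\hat\pi_{k,j}(s_k,u_k)+\sqrt{g_{k,j}^\top\Sigma_kg_{k,j}}\le0 .
\end{aligned}\tag{1}
$$

Here $C_k$ and $B_k$ are the Jacobians of $\psi$ with respect to $s$ and $w$ at $(s_k,u_k,0)$, and $g_{k,j}=\nabla_s\hat\pi_{k,j}$. Each stage has at most $r$ inputs and at most $r$ robustified constraints. The terminal stage has no input.

Fix an iterate at which the square roots are positive. An interior-point Newton step minimizes a quadratic model subject to the linearized dynamics. The Hessian of the model is that of the Lagrangian plus a weighted sum of the matrices $\nabla\pi_{k,j}\nabla\pi_{k,j}^\top$. This holds both for methods applied directly to (1) and for interior-point iterations within sequential quadratic programming.

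Let $x_k,X_k,v_k$ be the increments of $s_k,\Sigma_k,u_k$, and put $z_k=(1,x_k,v_k)$. The step solves

$$
\begin{aligned}
\min_{x,X,v}\quad&\sum_{k=0}^{N}\Big(\tfrac12z_k^\top H_kz_k+\langle X_k,S_kz_k\rangle+\tfrac12\sum_{j=1}^{r}\delta_{k,j}\,(g_{k,j}^\top X_kg_{k,j})^2\Big)\\
\text{s.t.}\quad&x_{k+1}=A_kz_k,\qquad X_{k+1}=C_kX_kC_k^\top+E_kz_k,
\end{aligned}\tag{2}
$$

with $x_0,X_0$ given. The maps $E_k,S_k$ are linear with values in $\mathbb S^n$, and the scalars $\delta_{k,j}$ may have either sign.

The curvature in $X_k$ has this form because the dynamics are affine in $\Sigma_k$ and each constraint depends on $\Sigma_k$ through a single scalar. Additional inequalities without a back-off, such as input bounds, affect only $H_k$ and need not be counted in $r$.

Eliminating $x$ and $X$ leaves a quadratic function of $v$. We call its Hessian $\mathcal H$ the reduced Hessian.

**Assumption 1.** The matrix $\mathcal H$ is positive definite.

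### 2.1 Model of computation

An algorithm receives the data of (2) and returns the minimizer $v$. It may use real constants, the operations $+,-,\times,/$ and sign tests, all exact and of unit cost. Let $\mathcal T(N,n,r)$ be the least worst-case cost of an algorithm that is correct under Assumption 1.

As usual for such counts, the evaluation of derivatives is excluded. Note that $H_k,S_k,E_k$ have only $O(n+r)$ columns, so no derivative sweep over the $n(n+1)/2$ directions of $\Sigma_k$ is needed. Once $v$ is known, the state increments and multipliers follow from one forward and one backward sweep, at cost $O(N(n^3+rn^2+r^2))$.

## 3. THE MERGING ALGORITHM FOR THE EXACT STEP

A *segment* of length $L$ consists of $L$ consecutive stages with their interior states eliminated. We show that it has the same form as one stage of (2), with $z=(1,x,v)$ containing all its inputs and with at most $Lr$ pairs $(\delta_j,g_j)$. For the terminal stage, we set $A,C,E$ to zero.

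Take two adjacent segments, numbered 1 and 2. Let $z=(1,x,v^1,v^2)$, and pad the data of segment 1 with zeros so that they act on $z$. Define

$$
Pz=(1,A_1z,v^2),\qquad \mathcal C_iX=C_iXC_i^\top .
$$

For the pairs of segment 2, put $GX=(g_j^\top Xg_j)_j$ and $D=\operatorname{diag}(\delta_j)$. Segment 2 is evaluated at $(Pz,\ \mathcal C_1X+E_1z)$. Expanding its cost and dynamics gives the merged segment

$$
\begin{aligned}
A&=A_2P,\qquad C=C_2C_1,\qquad E=\mathcal C_2E_1+E_2P,\\
S&=S_1+\mathcal C_1^*\big(S_2P+G^*D(GE_1)\big),\\
H&=H_1+P^\top H_2P+E_1^*S_2P+(E_1^*S_2P)^\top+(GE_1)^\top D(GE_1).
\end{aligned}\tag{3}
$$

Its pairs are those of segment 1, together with $(\delta_j,C_1^\top g_j)$ for each pair of segment 2. The transition map and the curvature in $X$ thus stay in factored form.

The algorithm merges neighbors in rounds, producing segments of length at most $L=2,4,8,\dots$. It ends in one of two ways.

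1. If $Nr<n^2$, it merges until one segment remains, inserts $x_0,X_0$, and solves for $v$.
2. Otherwise, it stops at the largest power of two $L$ with $Lr\le n^2$ and applies a dense Riccati recursion to the segments.

### 3.1 Complexity of the algorithm

Fix $a\in(2,3]$ and $b\ge3$ such that products of format $(m,m,m)$ cost $O(m^a)$ and products of format $(m,m,m^2)$, in any order, cost $O(m^b)$. Ordinary multiplication gives $(a,b)=(3,4)$. Any $a\in(\omega,3]$ and $b>\omega_2$ are also admissible.

**Theorem 2.** Let Assumption 1 hold and $1\le r\le n^2$. The merging algorithm solves (2) in

$$
O\Big(N\big(n^b+rn^2\min\{Nr,n^2\}^{a-2}\big)\Big)\tag{4}
$$

operations. With ordinary multiplication, this is $O(Nrn^4)$.

**Proof.** Store symmetric matrices as vectors of length $n^2$. Consider a merge in round $L$, and put $t=\max\{n,Lr\}=O(n^2)$. Forming $G$ costs $O(tn^2)$. Apart from the congruences, each product in the merge has format at most $(O(t),O(t),O(n^2))$ in some order.

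A congruence acts on $O(t)$ matrices of order $n$. Arrange them side by side in groups of $n$. Multiplication from one side is then a single product of format $(O(t),O(t),n^2)$ with a block-diagonal factor, and the other side is the same after transposition.

A merge therefore costs $O(n^b)$ if $Lr\le n$. Otherwise, splitting into square products gives $O(n^2(Lr)^{a-1})$. Round $L$ has $O(N/L)$ merges, so the rounds with $Lr\le n$ cost $O(Nn^b)$ together. Each later round costs $O(Nrn^2(Lr)^{a-2})$. Since $a>2$, the last of these dominates, and the sum is within (4).

In case 1, the final system is positive definite and has order at most $Nr<n^2$. Such a matrix is inverted in $O((Nr)^a)$ operations by recursive block elimination (Strassen, 1969), again within (4).

In case 2, there are $O(Nr/n^2)$ segments, each with $O(n^2)$ states and inputs. The Riccati pivots are Schur complements in principal submatrices of $\mathcal H$, hence positive definite. Each Riccati step costs $O(n^{2a})$, for a total of $O(Nrn^{2a-2})$. □

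*Remark 3.* With ordinary multiplication, $r\le n$ and $N\ge n/r$, one can stop merging at $Lr\approx n$. A Riccati step then consists of $O(n^2)$ congruences and of products and eliminations with one dimension $O(n)$. It costs $O(n^5)$, so the total is again $O(Nrn^4)$, with much shorter segments.

*Remark 4.* Suppose that feedback gains are also optimized, as in (Messerer et al., 2025). The dynamics remain affine in $\Sigma_k$, and each back-off still depends on one scalar $g^\top\Sigma_kg$. Thus (2) applies with the gains as inputs. For $n_u<n$ physical inputs and at most $n_un$ robustified constraints per stage, Theorem 2 gives $O(Nn_un^5)$.

## 4. OPTIMALITY OF THE MERGING ALGORITHM

For long horizons, the two terms of (4) come from the first and the last merging rounds. Neither can be avoided.

**Theorem 5.** There is an absolute constant $c>0$ such that, for $n\ge17$, $1\le r\le n$ and $N\ge2n^2/r$,

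$$
\mathcal T(N,n,r)\ge c\,N\big(n^{\omega_2}+rn^{2\omega-2}\big).\tag{5}
$$

The bound holds even if the algorithm need only be correct on those instances satisfying Assumption 1 that are Newton systems of the logarithmic barrier problem for (1), at strictly feasible points, with smooth time-invariant $\psi$ and $l$.

The idea is that an exact algorithm must divide by something that vanishes wherever $\mathcal H$ is singular. We show that all such denominators are expensive.

### 4.1 Analysis of the denominators

We work over $\mathbb C$. The border rank $\underline{\mathrm{rk}}$ of a trilinear form is the least $R$ such that it is a limit of sums of $R$ products of linear forms, one in each argument. We use two standard facts.

**(F1)** Border rank does not increase under linear substitutions in the arguments. The forms of border rank at most $R$ are a closed algebraic set (Bürgisser et al., 1997).

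**(F2)** Represent a matrix product by the form $\operatorname{tr}(Z_1Z_2Z_3)$. A sum of $K$ such forms in disjoint variables has border rank at least $Km^\omega$ for format $(m,m,m)$, and at least $Km^{\omega_2}$ for format $(m,m,m^2)$. This is the asymptotic sum inequality (Schönhage, 1981; see Le Gall, 2012, for the rectangular version).

The border rank of a cubic form is that of its symmetric trilinear form. Suppose that setting some variables to zero turns a cubic into a trilinear form in three disjoint groups of variables. By (F1), the border rank of that trilinear form is at most that of the cubic.

For a nonzero polynomial $Q$, let $\rho(Q)$ be the largest border rank of the cubic Taylor term of $\log Q$, over all points where $Q\ne0$. It is invariant under scaling of $Q$ and invertible affine changes of variables.

**Lemma 6.** Let the data of (2) be affine in a parameter $\xi$, and let Assumption 1 hold for real $\xi$ near $0$. Suppose that an algorithm solves these instances, with an arbitrary term $f^\top v$ added to the cost, in at most $\kappa$ operations. Then there is a nonzero polynomial $Q(\xi)$ that vanishes at every complex $\xi$ with $\mathcal H(\xi)$ singular and satisfies $\rho(Q)\le24\kappa+6$.

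**Proof.** The algorithm has finitely many branches, each followed on a semialgebraic set. Hence one branch is followed on a nonempty open set of $(\xi,f)$. Along it, represent each intermediate result as a fraction of polynomials, without cancellation. Each operation needs at most three polynomial multiplications. The product $Q(\xi,f)$ of all denominators is nonzero. It is obtained from affine functions by linear combinations and at most $4\kappa$ multiplications.

The vector $Qv$ is polynomial. With $f_0(\xi)$ the reduced gradient for $f=0$, which is also polynomial, the identity

$$
\mathcal H(\xi)\,(Qv)=-Q\,(f+f_0(\xi))
$$

holds on an open set and hence everywhere. If $y^\top\mathcal H(\xi)=0$ with $y\ne0$, then $Q(\xi,f)\,y^\top(f+f_0(\xi))=0$ for all $f$, so $Q(\xi,\cdot)=0$. Now fix $f$ with $Q(\cdot,f)\ne0$.

Expand at any point where $Q\neq0$, and let subscripts on polynomials denote Taylor degrees. Let $\ell_i,\ell_i'$ be the linear parts of the two factors in the $i$th multiplication. We have

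$$
\begin{aligned}
(pq)_2&=p_0q_2+p_2q_0+p_1q_1,\\
(pq)_3&=p_0q_3+p_3q_0+p_1q_2+p_2q_1 .
\end{aligned}
$$

By induction, every intermediate polynomial has its quadratic part in the span of the $\ell_i\ell_i'$. Its cubic part has the form $\sum_i\ell_i\ell_i'\ell_i''$ with linear forms $\ell_i''$.

After scaling to $Q_0=1$, the cubic part of $\log Q$ is $Q_3-Q_1Q_2+Q_1^3/3$. This is a sum of at most $4\kappa+1$ products of three linear forms. Each has border rank at most six. □

Let $V$ be the space of complex symmetric block-diagonal matrices with $K$ blocks of order $d\ge3$. The next lemma adapts the degeneration of (Andrews and Forbes, 2022; Andrews, 2022) to $V$.

**Lemma 7.** Let $Q\ne0$ be a polynomial on $V$ that vanishes on all singular matrices. Then

(i) the Hessian of $\log Q$ is nonsingular at some point;

(ii) $\rho(Q)\ge K\lfloor d/3\rfloor^\omega$.

**Proof.** Near $\mathbb I$, factor $T=\Gamma\Delta\Gamma^\top$, where $\Gamma$ is block diagonal and unit lower triangular, and $\Delta=\operatorname{diag}(\Delta_i)$. As a polynomial in these factors,

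$$
Q(\Gamma\Delta\Gamma^\top)=\sum_{\alpha\in\mathcal A}c_\alpha(\Gamma)\prod_i\Delta_i^{\alpha_i},
$$

with $\mathcal A$ finite and nonempty and all $c_\alpha\ne0$. The left side vanishes when any $\Delta_i=0$, so all $\alpha_i\ge1$.

Choose $\Gamma_0$ with all $c_\alpha(\Gamma_0)\ne0$. Choose reals $\gamma_1<\gamma_2<\cdots$ such that $\gamma^\top\alpha$ has a unique minimizer $\bar\alpha$ in $\mathcal A$. With $R_\varepsilon=\operatorname{diag}(\varepsilon^{\gamma_i})$, we have $R_\varepsilon\Gamma R_\varepsilon^{-1}\to\mathbb I$ as $\varepsilon\downarrow0$. Therefore

$$
\varepsilon^{-2\gamma^\top\bar\alpha}\,Q(\Gamma_0R_\varepsilon TR_\varepsilon\Gamma_0^\top)\longrightarrow c_{\bar\alpha}(\Gamma_0)\prod_i\Delta_i^{\bar\alpha_i}\tag{6}
$$

uniformly on a complex neighborhood of $\mathbb I$. The Taylor coefficients of positive degree of the logarithms thus converge to those of $\sum_i\bar\alpha_i\log\Delta_i$.

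Write $T=\mathbb I+Z$. Let $Z_{<i}$ be the leading submatrix of order $i-1$, and let $\zeta_i=(Z_{ij})_{j<i}$. Then

$$
\Delta_i=1+Z_{ii}-\zeta_i^\top(\mathbb I+Z_{<i})^{-1}\zeta_i .
$$

The quadratic term of the limit is $-\sum_i\bar\alpha_i(Z_{ii}^2/2+\zeta_i^\top\zeta_i)$, which is nondegenerate. The substitution in (6) is invertible, so (i) follows.

With the diagonal of $Z$ set to zero, the cubic term is

$$
2\sum_{j<k<i}\bar\alpha_iZ_{ij}Z_{jk}Z_{ki}.
$$

In each block, select three consecutive groups of $\lfloor d/3\rfloor$ indices and keep only the entries between different groups. In every remaining term, $j,k,i$ lie in the first, second and third group. Absorbing $2\bar\alpha_i$ into $Z_{ij}$ leaves $K$ independent square matrix products. Now (ii) follows from (F1) and (F2). □

Lemma 7 accounts for the size of the matrix. The next lemma accounts for the work of assembling it.

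**Lemma 8.** Let $\phi(\theta)$ be a homogeneous cubic polynomial map into $V$. Let $Q(T,\theta)\ne0$ be a polynomial that vanishes whenever $T+\phi(\theta)$ is singular. Then $\rho(Q)\ge\underline{\mathrm{rk}}(\operatorname{tr}\phi)$.

**Proof.** Let $e$ be the largest integer for which

$$
Q_\varepsilon(\tau,\theta)=\varepsilon^{-e}Q(\varepsilon\tau-\phi(\theta),\theta)
$$

is a polynomial in $(\varepsilon,\tau,\theta)$. Its value $Q_0$ at $\varepsilon=0$ is a nonzero polynomial that vanishes for singular $\tau$. Put $F^\varepsilon=\log Q_\varepsilon$, and fix $\theta_0$ with $Q_0(\cdot,\theta_0)\ne0$. By Lemma 7(i), there is $\tau_0$ such that $Q_0\neq0$ and $F^0_{\tau\tau}$ is nonsingular at $(\tau_0,\theta_0)$. All derivatives below are taken at this point. For small $\varepsilon$, the map

$$
J_\varepsilon=-(F^\varepsilon_{\tau\tau})^{-1}F^\varepsilon_{\tau\theta}
$$

is defined and bounded.

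Expand $\phi(\theta_0+\eta)=\phi(\theta_0)+\phi_1(\eta)+\phi_2(\eta)+\phi(\eta)$ by degree. For $\varepsilon\ne0$, restrict $Q$ to the affine subspace

$$
T=\varepsilon(\tau_0+J_\varepsilon\eta)-\phi(\theta_0)-\phi_1(\eta),\qquad\theta=\theta_0+\eta .
$$

Up to a constant, $\log Q$ then equals

$$
F^\varepsilon\big(\tau_0+J_\varepsilon\eta+\varepsilon^{-1}(\phi_2(\eta)+\phi(\eta)),\ \theta_0+\eta\big).
$$

Its cubic term in $\eta$, multiplied by $\varepsilon$, is

$$
F^\varepsilon_\tau[\phi(\eta)]+F^\varepsilon_{\tau\tau}[\phi_2(\eta),J_\varepsilon\eta]+F^\varepsilon_{\tau\theta}[\phi_2(\eta),\eta]+\tfrac\varepsilon6\,\mathrm D^3F^\varepsilon\big[(J_\varepsilon\eta,\eta)^{\otimes3}\big].\tag{7}
$$

By (F1), this cubic has border rank at most $\rho(Q)$. The two middle terms cancel by the choice of $J_\varepsilon$. Letting $\varepsilon\to0$ gives

$$
\underline{\mathrm{rk}}(\mu\circ\phi)\le\rho(Q)\qquad\text{for the functional }\mu=F^0_\tau .\tag{8}
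$$

The same argument applies to all nearby $\tau_0$. By the inverse function theorem, the resulting functionals fill an open subset of the dual of $V$. By (F1), the functionals satisfying the inequality in (8) form an algebraic set. Hence every functional satisfies it, including the trace. □

### 4.2 Construction of hard control problems

**Proof of Theorem 5.** We construct two families of problems (1), with $\bar s=0$, $\bar\Sigma=\mathbb I$ and $W_k=\mathbb I$. Each has input cost $\frac12\|u\|^2+f^\top u$ and barrier term $-\sum\log(-\pi_{k,j})$. Unused inputs enter only this cost, and unused states are held constant.

We specify time-varying functions near the origin, on at most $n-1$ states. To make them time-invariant, append a clock $\vartheta_+=\vartheta+1$ with $\vartheta_0=0$. Use the stage-$k$ functions near $\vartheta=k$, and join them by smooth cutoffs. This only adds constant entries to the data of (2) and leaves $\mathcal H$ unchanged.

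We take the Newton system at $u=0$, with the states obtained by simulation. The multipliers are the adjoints, which make the barrier Lagrangian stationary in $(s,\Sigma)$. The linear term of (2) is the gradient of the barrier objective. By the chain rule, $\mathcal H$ is the Hessian of that objective as a function of $u$ alone.

We use the function

$$
h_\beta(y)=-\log(\beta-\sqrt y),\qquad h_{3/2}''(1)=\tfrac12,\quad h_2'(1)=\tfrac12,\quad h_2''(1)=0 .\tag{9}
$$

In both families, the horizon is divided into $K$ episodes with independent parameters, followed by idle stages. Each episode starts with the stage $s_+=0$, which resets the state and the ellipsoid. Within an episode, $u$ denotes the vector of inputs that it uses.

*First family.* Use $\nu=n-1$ states, and put $d=\nu(\nu+1)/2$ and $L=\lceil d/r\rceil$. Let $g_1,\dots,g_d$ be the unit vectors $e_i$ and $(e_i+e_j)/\sqrt2$ for $i<j$. The matrices $g_jg_j^\top$ are a basis of $\mathbb S^\nu$. For a parameter $T\in\mathbb S^d$, the equations $g_j^\top\Xi_ig_j=T_{ji}$ therefore define matrices $\Xi_i\in\mathbb S^\nu$ that are linear in $T$.

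After the reset, $L$ stages apply

$$
s_+=s+\Big(L^{-1}\mathbb I+\sum_iu_i\Xi_i\Big)^{1/2}w .
$$

Each stage uses at most $r$ of the indices $i=1,\dots,d$, and each index is used once. This produces $s=0$ and $\Sigma=\mathbb I+\sum_iu_i\Xi_i$.

The next $L$ stages hold the state fixed and impose the robustified versions of the $d$ constraints $g_j^\top s\le3/2$, at most $r$ per stage. These are strictly satisfied at $u=0$. Their barrier is $\sum_jh_{3/2}(1+(Tu)_j)$, so the episode contributes the diagonal block

$$
\mathbb I+\tfrac12T^2\tag{10}
$$

to $\mathcal H$.

The nominal and ellipsoid dynamics are affine, so their multipliers do not enter (2). Only $E_k$ depends on $T$, and it does so linearly. Hence Lemma 6 applies. The matrix (10) is singular whenever $T-\mathrm i\sqrt2\,\mathbb I$ is singular. After this shift, Lemma 7(ii) gives

$$
24\kappa+6\ge K\lfloor d/3\rfloor^\omega .
$$

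An episode has $2L+1\le2n^2/r$ stages, so we can take $K\ge Nr/(4n^2)$. Thus $\kappa=\Omega(Nrn^{2\omega-2})$.

*Second family.* This family uses one input and at most one constraint per stage. Put $\nu=\lfloor(n-1)/4\rfloor$ and $s=(s^1,s^2,s^3,s^4)$ with $s^i\in\mathbb R^\nu$. The parameters of an episode are $T\in\mathbb S^\nu$ and, for $i=1,\dots,\nu$, matrices $M_i\in\mathbb R^{\nu\times\nu}$ and linear maps $U_i,Y_i:\mathbb R^\nu\to\mathbb S^\nu$.

After the reset, the episode proceeds as follows. States not mentioned are unchanged.

1. In $\nu$ stages, load $u\in\mathbb R^\nu$ into $s^1$, one component at a time.
2. For $i=1,\dots,\nu$, perform the three successive stages
$$
s^2_+=M_is^1,\qquad s^3_+=(\mathbb I+U_is^2)^{1/2}w,\qquad s^4_+=s^4+(\mathbb I+Y_is^1)^{1/2}s^3 .\tag{11}
$$
3. In $\nu$ further stages, impose the robustified constraints $\nu^{-1/2}s^4_j\le2$, one at a time. In the first of these stages, add the cost $\frac12(s^1)^\top Ts^1$.

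For all small $u$, the nominal values of $s^3,s^4$ vanish, as do the rows of $\Sigma$ belonging to $s^1,s^2$. Each value of $s^3$ is generated by a fresh disturbance. The final diagonal block of $\Sigma$ for $s^4$ is therefore

$$
\Sigma^{44}(u)=\sum_{i=1}^\nu(\mathbb I+Y_iu)^{1/2}(\mathbb I+U_iM_iu)(\mathbb I+Y_iu)^{1/2}.
$$

Since $\Sigma^{44}(0)=\nu\mathbb I$, the point $u=0$ is strictly feasible. The trace of $\Sigma^{44}(u)$ is an affine function plus $\sum_i\langle Y_iu,U_iM_iu\rangle$. The barrier is $\sum_jh_2(\Sigma^{44}_{jj}/\nu)$. By (9), the episode contributes the block

$$
\mathbb I+T+\frac1{2\nu}\sum_{i=1}^\nu\Big(Y_i^*U_iM_i+(Y_i^*U_iM_i)^\top\Big)\tag{12}
$$

to $\mathcal H$. It is positive definite for small parameters.

To apply Lemma 6, we check that the data of (2) are affine in the parameters. The linearization point does not depend on them. At every stage other than the third in (11), the nominal and ellipsoid dynamics are affine in $(s,u,\Sigma)$. There the multipliers do not enter, and the claim is immediate.

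Consider the third stage in (11). The multiplier of its outgoing ellipsoid is $\mathbb I/(2\nu)$ on the $s^4$ block and zero elsewhere. Indeed, only this block enters the constraints, and $s^3$ is overwritten before it is used again. The multiplier $\lambda^4$ of $s^4_+$ is also constant, since $s^4$ is only carried forward additively to the constraints.

At the linearization point, $A_k$ and $C_k$ are constant, and the first derivatives of the state Jacobian are linear in $Y_i$. So $E_k$ and $S_k$ are linear in $Y_i$. With $\Sigma_k$ held at its current value, the dynamics contribute to $H_k$ the Hessian at $s=0$ of

$$
(\lambda^4)^\top(\mathbb I+Y_is^1)^{1/2}s^3+\frac1{2\nu}\operatorname{tr}(\mathbb I+Y_is^1).
$$

This Hessian is linear in $Y_i$, which completes the check.

Let $\theta$ collect all $M_i,U_i,Y_i$, and let $\phi(\theta)$ be the block-diagonal matrix of the cubic terms in (12). After shifting $T$ by $\mathbb I$, Lemmas 6 and 8 give

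$$
24\kappa+6\ge\underline{\mathrm{rk}}\Big(\sum_{\text{episodes}}\ \sum_{i=1}^\nu\operatorname{tr}(Y_i^*U_iM_i)\Big).
$$

The right side contains $K\nu$ independent matrix products of format $(\nu,\nu,\nu(\nu+1)/2)$. Each restricts to format $(m,m,m^2)$ with $m=\lfloor\nu/2\rfloor$. An episode has $5\nu+1\le2n\le N$ stages, so we can take $K\nu\ge N/12$. By (F2), $\kappa=\Omega(Nn^{\omega_2})$.

An algorithm must handle both families, and the larger of the two bounds is at least half their sum. This proves (5). □

**Corollary 9.** Uniformly for $1\le r\le n$ and $N\ge2n^2/r$, as $n\to\infty$,

$$
\mathcal T(N,n,r)=N\big(n^{\omega_2}+rn^{2\omega-2}\big)\,n^{o(1)} .
$$

The exponent of the cost per stage is $\omega_2$ for fixed $r$, and $2\omega-1$ for $r=n$. For $r=n$, a cost of $n^{3+o(1)}$ per stage is achievable if and only if $\omega=2$.

**Proof.** Combine Theorem 5 with Theorem 2, letting $a\downarrow\omega$ and $b\downarrow\omega_2$. The special cases follow from $2\omega-2<3\le\omega_2\le\omega+1\le2\omega-1$. □

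## 5. COMPARISON OF THE METHODS

The table gives the linear algebra cost per stage for $r\le n$. The last column omits factors $n^{o(1)}$, and optimality is meant as in Corollary 9.

| Method | Ordinary multiplication | Fast multiplication |
|---|---|---|
| Exact step, dense Riccati recursion | $n^6$ | $n^{2\omega}$ |
| Exact step, merging, $r=n$ | $n^5$ | $n^{2\omega-1}$ (optimal) |
| Exact step, merging, $r$ fixed | $n^4$ | $n^{\omega_2}$ (optimal) |
| zoRO step | $n^3$ | $n^{\omega}$ |

Whatever the value of $\omega$, the dense recursion loses at least a factor $n^{1-o(1)}$. The recently announced bound $\omega\le9/4$ (OpenAI, 2026), which our proofs do not use, would put the two optimal exponents at no more than $3.5$ and $3.25$.

For the hanging chain of (Zanelli et al., 2021), with three inputs and one wall constraint per mass, ordinary multiplication gives $O(Nn^5)$. If only a fixed number of masses have robustified constraints, it gives $O(Nn^4)$.

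Full condensing is an alternative for short horizons. With $n_u$ inputs, forming $\mathcal H$ column by column through Lyapunov sweeps and then factorizing it costs $O(N^2n_un^3+N^3n_u^3)$. This can be smaller than (4) when $N$ is small or $n_u\ll r$. For $n_u=r$ and $Nr\ge n$, the bound (4) is never of larger order.

## 6. CONCLUSIONS

With a positive definite reduced Hessian and at most $r\le n$ inputs and robustified constraints per stage, the exact Newton step of ellipsoidal-tube NMPC can be computed from its derivative data in $O(Nrn^4)$ ordinary operations. For long horizons, its worst-case complexity in exact rational arithmetic is determined by $\omega$ and $\omega_2$. For fixed $r$, exactness thus costs at most a factor of order $n$ over the cubic zoRO step, where the dense recursion pays a factor $n^3$.

These results are operation counts. We have not measured run times or analyzed rounding errors, which matter when unstable dynamics are condensed. The lower bound does not cover approximate solvers, algorithms that take square roots, or models with additional sparsity. The optimal cost for short horizons, and its separate dependence on the numbers of inputs and constraints, remain open.
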